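# A Sharp Limit on Measurable Rater Equivalence for Smooth Numeric Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

The rater equivalence of a classifier, introduced by Resnick, Kong, Schoenebeck and Weninger, counts the optimally combined human raters needed to match it. We determine how large a benchmark panel $n$ items can support, in the worst case, when labels are numeric and the score is cross-entropy. Suppose that each item's ratings have a density on $[0,1]$ with a fixed positive lower bound and Fisher information at most $Q$. Ratings are recorded exactly, or on a scale with $\omega(\ln n)$ points. As $n\to\infty$, there is a sharp threshold at
$$k^*=\frac{2\pi^2}{3Q}(\ln n)^3 .$$
For panels of $k\le(1-\varepsilon)k^*$ raters, $k+1$ labels per item suffice to learn the optimal combiner and its score to accuracy $n^{-c}$. Yet no test can reliably distinguish a rater equivalence of at most $(1+\varepsilon)k^*$ from one of at least $n^{c}$, even with unlimited labels per item and a calibrated classifier. We obtain the exact threshold whenever the square roots of the densities lie in a Sobolev ellipsoid of order $\beta>1/2$.

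## 1 Introduction

A testing company has built a model that predicts how its graders will mark an essay on a numeric slider. Before relying on the model, the company wants to know how many graders it is worth. An analyst collects marks for a sample of essays and learns from them how best to combine a panel's marks. She then finds the panel size at which the combination catches up with the model.

A colleague objects that the answer may flatter the model. There are many patterns of marks that a large panel can produce, and the sample may be too small to show what each one means. A better combiner might catch up much sooner. The analyst offers to buy more marks for each essay. Will that settle the matter?

The analyst is following Resnick et al. (2021). They define the *power curve*, which gives the expected score of a panel as a function of its size, and *rater equivalence*, the size at which that curve reaches the classifier's score. Their Anonymous Bayesian Combiner (ABC) converges to the optimal combiner when the label set and the panel size are fixed and the number of items grows. They leave its extension to numeric labels open, mentioning discretization and parametric models as possible routes.

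We find the limit of every such extension under a smoothness assumption. Each item's rating density has a fixed positive lower bound, and its square root lies in a Sobolev ellipsoid of order $\beta>1/2$ and size $Q$. Under cross-entropy, the critical panel size is
$$k^*(n)=\frac{2(\pi/\beta)^{2\beta}}{(2\beta+1)\,Q}\,(\ln n)^{2\beta+1}.\tag{1}$$
This is the size at which a panel becomes able to tell apart about $n$ kinds of items. Beyond it, the optimal combiner can exploit facts about kinds of items that are absent from the dataset. More labels for the sampled items do not reveal those facts. We show that they need not even reveal whether there are such facts.

Our contributions are the following. All are asymptotic, worst-case statements about this model.

- For $k\le(1-\varepsilon)k^*(n)$ and any scale resolution, a procedure that uses $k+1$ labels per item to learn the power curve up to $k$, and near-optimal combiners, with error $n^{-c}$. It is not computationally efficient. With the same data, ABC on a fine scale can already fail at $2\ln n$ raters (Section 5).
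- For continuous scales and scales with $\omega(\ln n)$ points, examples in which rater equivalence is either at most $(1+\varepsilon)k^*(n)$ or at least $n^c$, and unlimited labels on $n$ items do not reveal which (Section 6).
- Proof that above the threshold, on sufficiently fine scales, the minimax regret of a learned combiner has order $k^{-2\beta/(2\beta+1)}$. That order is attainable with no training items (Section 6).

## 2 Related Work

### 2.1 Human Panels as Benchmarks

The consistency results of Resnick et al. (2021) do not say how many items a given panel size requires. Li et al. (2026) compare panels of language models with plain averages of human labels, a benchmark that involves no learned combiner. Liu (2026) and Singh and Singh (2026) study what a few binary trials per item identify about larger numbers of trials. Their obstacle is a shortage of labels per item. Ours persists when every sampled item has infinitely many.

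### 2.2 Learning Mixtures

Learning a combiner is an empirical Bayes problem (Robbins, 1956). The labels of an item follow a mixture of product densities. Vandermeulen and Ledent (2021) and Chhor et al. (2024) show that finite mixtures of smooth product densities can be estimated at nearly one-dimensional rates, for a fixed number of coordinates and for two coordinates respectively. Here the mixture is arbitrary, and the question is how fast the number of coordinates may grow.

The closest antecedent that we know is due to Goldfeld et al. (2020). They show that estimating the entropy of a Gaussian mixture takes a number of samples exponential in the dimension. Their lower bound uses a channel code to embed a discrete estimation problem, and we borrow that idea. Their upper and lower exponents differ. We obtain matching exponents for an infinite-dimensional density model, with an upper bound that does not observe the latent states.

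### 2.3 Information-Theoretic Tools

The order $k^{1/(2\beta+1)}$ of the information that $k$ samples carry about a smooth density follows from Haussler and Opper (1997) and Yang and Barron (1999). The constant in (1) comes from Gaussian water-filling (Shannon, 1949), as the asymptotic equivalence theorem of Nussbaum (1996) suggests it should. We need exponentially small error probabilities, so we prove the required estimates directly.

The positive result uses soft covering (Wyner, 1975; Han and Verdú, 1993). The negative result uses Assouad's method (see Tsybakov, 2009) and the Poisson moment matching developed for support size and entropy (Raskhodnikova et al., 2009; Wu and Yang, 2016).

## 3 Modeling Numeric Ratings and Panel Scores

### 3.1 Rater Response States

Let $e_0=1$ and $e_j(y)=\sqrt2\cos(\pi jy)$ be the cosine basis of $L^2[0,1]$. Fix $\beta>1/2$, $Q>0$ and $a\in(0,1)$. The *roughness* of $\phi=\sum_j\theta_je_j$ is $4\sum_j(\pi j)^{2\beta}\theta_j^2$.

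**Definition 1 (Smooth Rating Densities).** $\mathcal F$ is the set of probability densities $f\ge a$ on $[0,1]$ such that $\sqrt f$ has roughness at most $Q$.

For $\beta=1$, the roughness of $\sqrt f$ is the Fisher information $\int (f')^2/f$. Every function of roughness at most $Q$ satisfies, for $J\ge1$,
$$\Big\|\sum_{j\ge J}\theta_je_j\Big\|_2\le CJ^{-\beta},\qquad \Big\|\sum_{j\ge J}\theta_je_j\Big\|_\infty\le CJ^{1/2-\beta},\tag{2}$$
the second by Cauchy–Schwarz. In particular, all members of $\mathcal F$ are bounded by a constant $B$.

On an $L$-point scale, a rater reports which of $L$ equal cells contains her rating. Let $A_Lf$ be $f$ averaged over each cell, and put $A_\infty f=f$. The item's *response state* is $s=A_Lf$, and its labels are independent draws from $s$. For finite $L$, this represents a discrete label by a uniformly random point in its cell. The representation adds no information and shifts every log score by the same constant.

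A *scenario* consists of a joint distribution of item features and densities $f\in\mathcal F$, together with a classifier that maps features to predicted densities. Items are independent. Nothing is assumed about the distribution of $f$ within $\mathcal F$.

### 3.2 Power Scores and Rater Equivalence

A prediction $g$ receives the score $\ln g(Y)$ against one held-out label $Y$. This is cross-entropy with its sign reversed. The expected score equals $\mathbb E\int s\ln s$ minus the *excess loss* $\mathbb E\,\mathrm{KL}(s\|g)$. We write CES for the classifier's expected score. A classifier with output $g$ is *calibrated* if $\mathbb E[s\mid g]=g$.

**Definition 2 (Power Score and Rater Equivalence; Resnick et al., 2021).** The power score $p(k)$ is the expected score of the optimal combiner of $k$ labels, $\mathbb E[s\mid Y_1,\dots,Y_k]$. Interpolate $p$ linearly. The rater equivalence REQ is the least $x\ge0$ with $p(x)\ge\mathrm{CES}$, or $\infty$ if there is none.

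The curve $p$ is nondecreasing. The *regret* of a $k$-rater combiner is $p(k)$ minus its expected score on a fresh item.

### 3.3 Conventions

Put $\rho=2\beta/(2\beta+1)$, and define $J_k$ by
$$Qk=\rho\,\pi^{2\beta}J_k^{2\beta+1}.\tag{3}$$
Then $\beta J_k=(k/k^*(n))^{1/(2\beta+1)}\ln n$. Also $J_k/k\asymp k^{-\rho}$ and $J_k^2/k\to0$.

Constants $c,C>0$ may depend on $a,\beta,Q$ and on fixed tolerances, but not on $n$, $L$, the panel sizes or the scenario. Unmarked norms are $L^2$ or Euclidean. With $H(f,g)=\|\sqrt f-\sqrt g\|$, we use the standard inequalities
$$H^2(f,g)\le \mathrm{KL}(f\|g)\le\int\frac{(f-g)^2}{g},\qquad \mathrm{TV}(f^{\otimes k},g^{\otimes k})\le\sqrt k\,H(f,g).$$

## 4 How Much a Panel Can Reveal

The two claims in this section say that $k$ raters can distinguish about $e^{\beta J_k}$ kinds of items, and no more.

**Claim 1 (One Density Nearly Dominates Every Panel).** *For every $\delta>0$ there is $c>0$ such that the following holds for all large $k$. There is a function $q\ge0$ on $[0,1]^k$, with $\int q\le1$, such that for every $f\in\mathcal F$,*
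$$\Pr_{\mathbf Y\sim f^{\otimes k}}\Big[f^{\otimes k}(\mathbf Y)>e^{(1+\delta)\beta J_k}q(\mathbf Y)\Big]\le e^{-cJ_k}.$$

*Proof sketch.* We mix likelihoods over the water-filling Gaussian prior on the first $J_k$ coefficients of $\sqrt f$. The roughness constraint bounds the prior's penalty at every $f$, and the gain from fitting the sampling noise cancels that bound. What remains is a log-determinant of about $\beta J_k$. Appendix A.2 gives the proof. $\square$

**Claim 2 (Panels Can Identify Many Clusters).** *For every $\zeta\in(0,1/3)$ there are $c_0,\kappa_0>0$ with the following property. Fix $\kappa\in(0,\kappa_0]$. Let $k\to\infty$, with integers $k'\ge k$ and $L/J_k\to\infty$. Put*
$$J=\lfloor(1-\zeta)J_k\rfloor,\qquad \Delta=\kappa^2J/k',\qquad M_0=\lceil e^{(1-3\zeta)\beta J_k}\rceil .$$
*For large $k$ there are densities $f_{m,\sigma}\in\mathcal F$, indexed by a cluster $m\in\{1,\dots,M_0\}$ and a detail $\sigma\in\{\pm1\}^J$, whose states $s_{m,\sigma}$ satisfy the following.*

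1. *There is a decoder that, for each $m$ and uniformly random $\sigma$, recovers $m$ from $k$ labels with error probability at most $e^{-c_0J}$.*
2. *For each $m$ and uniformly random $\sigma$, every prediction based on $m$ and $k'$ labels has excess loss at least $\Delta/3$.*
3. *For all $m,\sigma,\sigma'$, we have $\|s_{m,\sigma}-s_{m,\sigma'}\|^2\le C\Delta$ and $\|s_{m,\sigma}-1\|^2\le CJ/k$.*

*Proof sketch.* The cluster is a random codeword on frequencies below $J$. The detail is written on the next $J$ frequencies, too faintly for $k'$ labels to read. Appendix A.3 gives the proof. $\square$

## 5 Benchmark Panels Below the Threshold

**Claim 3 (The Power Curve Can Be Learned).** *Fix $\varepsilon\in(0,1)$. There is $c>0$ such that the following holds for all large $n$, every $L\le\infty$ and every integer $0\le k\le(1-\varepsilon)k^*(n)$. From $k+1$ labels on each of $n$ items, a procedure can return an estimate $\hat p(j)$ and a $j$-rater combiner for every $j\le k$. In every scenario, with probability at least $1-1/n$, all the errors $|\hat p(j)-p(j)|$ and all the regrets are at most $n^{-c}$.*

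*Proof.* Let $K=\lfloor(1-\varepsilon)k^*(n)\rfloor+1$. Choose $\delta>0$ with $(1+\delta)(1-\varepsilon)^{1/(2\beta+1)}<1$, and apply Claim 1 with $K$ labels. For some $\gamma>0$ and all large $n$, the factor $\Lambda=e^{(1+\delta)\beta J_K}$ is at most $n^{1-6\gamma}$, and the exceptional probability is at most $n^{-\gamma}$.

*Approximation by few states.* Let $\mu$ be the distribution of $f$, and let $P_\mu=\int f^{\otimes K}d\mu$. Put $g_f=\min(f^{\otimes K},\Lambda q)$, so that $\|f^{\otimes K}-g_f\|_1\le n^{-\gamma}$. For $N=\lceil n^{1-4\gamma}\rceil$ independent draws $f_i\sim\mu$,
$$\mathbb E\Big\|\frac1N\sum_i g_{f_i}-\mathbb Eg_f\Big\|_1\le\int\sqrt{\frac{\mathbb Eg_f^2}{N}}\le\int\sqrt{\frac{\Lambda qP_\mu}{N}}\le\sqrt{\frac\Lambda N}\le n^{-\gamma}.$$
So some equally weighted mixture of $N$ products is within $3n^{-\gamma}$ of $P_\mu$ in $L^1$.

*A finite family.* Truncating with (2) and covering a Euclidean ball gives a $\tau$-net of $\mathcal F$ in the metric $H$, with log-cardinality at most $C\tau^{-1/\beta}\ln(C/\tau)\le C\tau^{-2}$. Take $\tau=n^{-\gamma}$, and let $\mathcal M$ consist of the uniform distributions on lists of $N$ net points. Then $\ln|\mathcal M|\le Cn^{1-2\gamma}$, and some $\nu\in\mathcal M$ has $\|P_\nu-P_\mu\|_1\le C\sqrt K\,n^{-\gamma}$. Rounding the labels and keeping only $k+1$ of them cannot increase this distance.

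*Selection.* Apply the minimum distance estimate to the resulting laws of $k+1$ labels. Its $L^1$ error is at most three times the best error in the family, plus four times the largest deviation between empirical and true probabilities over at most $|\mathcal M|^2$ fixed sets (Devroye and Lugosi, 2001, Theorem 6.3). By Hoeffding's inequality, that deviation is at most $Cn^{-\gamma}$ with probability at least $1-1/n$. We obtain $\hat\mu\in\mathcal M$ whose label law is within $C\sqrt K\,n^{-\gamma}$ of the truth.

*Scores.* Return the power scores and optimal combiners of $\hat\mu$. Optimal combiners take values in $[a,B]$. The expected score of any one of them therefore changes by at most $\eta=C\sqrt K\,n^{-\gamma}$ between $\mu$ and $\hat\mu$. Applying this to the optimal combiners of both distributions gives $|\hat p(j)-p(j)|\le\eta$ and regret at most $2\eta$. Since $K$ is polylogarithmic in $n$, we may take $c=\gamma/2$. $\square$

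**Remark 1 (Measuring Rater Equivalence).** Suppose that the classifier's outputs take values in $[1/n,n]$, and take $c\le1/3$. By Hoeffding's inequality, its average score is within $n^{-c}$ of CES with probability $1-o(1)$. On that event and the event of Claim 3, we decide correctly whether the classifier beats $k$ raters whenever $|\mathrm{CES}-p(k)|>2n^{-c}$. If also $\mathrm{REQ}\le k$ and the curve has slope at least $b>0$ on $[0,k]$, the estimated crossing point, capped at $k$, is within $2n^{-c}/b$ of REQ.

**Remark 2 (Counting Patterns Stops Earlier).** ABC divides by the frequency of the panel's multiset of labels among the other items. Suppose that $L$ is finite, every state is uniform, and each item has $k+1$ labels. A panel's counts are distributed as independent Poisson$(k/L)$ variables conditioned to sum to $k$, an event of probability at least $1/(e\sqrt k)$. Every atom of Poisson$(x)$ is at most $e^{-\min(x,1)}$. So each multiset has probability at most $e\sqrt k\,e^{-\min(k,L)}$, and the denominator is nonzero with probability at most $n(k+1)$ times that. ABC is therefore undefined with probability $1-o(1)$ when $L\ge2\ln n$ and $2\ln n\le k\le k^*(n)$.

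## 6 Benchmark Panels Above the Threshold

We now give the analyst *complete data*: the classifier itself, and the features and exact density $f$ of each of the $n$ items. She can simulate any number of labels from these.

**Claim 4 (Comparison, Estimation and Learning Fail).** *Fix $\varepsilon>0$. There is $c>0$ with the following property. Let $n\to\infty$, and let the integers $k,k'$ and the resolution $L\le\infty$ depend on $n$ so that*
$$k\ge(1+\varepsilon)k^*(n),\qquad k\le k'\le e^{cJ_k},\qquad L/J_k\to\infty .$$
*The following hold even with complete data.*

*(a) Every test between*
$$\mathrm{CES}\le p(k)-cJ_k/k'\qquad\text{and}\qquad \mathrm{CES}\ge p(k')+cJ_k/k'$$
*errs with probability at least $1/2-o(1)$ in some scenario that satisfies one of them and has a calibrated classifier.*

*(b) Every estimator of $p(k)$ has error at least $ck^{-\rho}$, with probability at least $1/2-o(1)$, in some scenario.*

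*(c) For large $n$, every learned $k$-rater combiner has expected regret at least $ck^{-\rho}$ in some scenario.*

*Proof sketch.* Take $n^{1+\gamma}$ clusters from Claim 2, for a small $\gamma>0$. In one world, items in a typical cluster have independent details, and even $k'$ raters incur a loss of order $\Delta$. In the other, they share one detail. There, $k$ raters identify the cluster and the optimal combiner supplies the detail. The classifier's loss lies between the two.

The analyst could tell the worlds apart by comparing items from the same cluster. We prevent this with a few heavier clusters. Their total probability is negligible, but their weights are chosen to cancel the evidence from such repetitions. Appendix B gives the proof. $\square$

Consider $k'=k$. Just below the threshold, a comparison with $k$ raters can be decided at a margin of order $n^{-c}$. Just above it, the comparison cannot be decided at a margin of order $(\ln n)^{-2\beta}$. Taking $k'$ large gives the consequence for rater equivalence.

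**Claim 5 (Rater Equivalence Cannot Be Bracketed).** *Fix $\varepsilon>0$, and let $n\to\infty$ with $L/\ln n\to\infty$. There is $c>0$ such that, even with complete data and a calibrated classifier, every test between*
$$\mathrm{REQ}\le(1+\varepsilon)k^*(n)\qquad\text{and}\qquad\mathrm{REQ}\ge n^c$$
*has worst-case error probability at least $1/2-o(1)$. A confidence interval with 95% coverage in every scenario must, in some scenario, contain all of $[(1+\varepsilon)k^*(n),\,n^c]$ with probability at least $0.9-o(1)$.*

The proof is in Appendix B.4. The last claim shows that the order in Claim 4(c) is exact.

**Claim 6 (A Combiner That Needs No Training).** *For every $L\le\infty$ and $k\ge1$, some fixed combiner has regret at most $Ck^{-\rho}$ in every scenario.*

*Proof.* Let $J=\lceil J_k\rceil$. Truncating $\sqrt f$ and squaring shows, by (2), that $s$ is within $CJ^{-\beta}$ of the space $V=A_L\operatorname{span}(e_0,\dots,e_{2J-1})$. Estimate the coefficients of $s$ in an orthonormal basis of $V$ by averages over the panel's labels. Each has variance at most $B/k$, so the mean squared $L^2$ error is $O(J/k+J^{-2\beta})=O(k^{-\rho})$.

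Project the estimate onto the closed convex set of densities with values in $[a,B]$, constant on cells if $L$ is finite. This does not increase the error. The excess loss, which bounds the regret, is at most $1/a$ times the mean squared error. $\square$

## 7 Discussion

### 7.1 Scope

The threshold is asymptotic and describes the worst case over $\mathcal F$. A population whose items vary in only a few ways may support much larger panels. The negative results also need a fine scale. They do not apply to binary labels, and so do not call into question the case studies of Resnick et al.

Three questions remain open here. Can an efficient algorithm reach the threshold? Does its constant change when densities may vanish? Does the same threshold hold under squared error or correlation?

### 7.2 Summary and Takeaways

For smooth, bounded-below rating densities on fine scales, scored by cross-entropy:

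- A worst-case guarantee for comparisons with $k$ optimally combined raters takes $\exp\{(1+o(1))\beta J_k\}$ items. For Fisher information at most $Q$, this is $\exp\{(1+o(1))(3Qk/2\pi^2)^{1/3}\}$.
- Collecting more than $k+1$ labels per item does not change that exponent.
- Past the threshold, the score of a learned combiner still bounds the power score from below. Concluding that no combiner does much better can require assumptions about the population of items.

## Appendix A. Proofs for Section 4

### A.1 Concentration

We use two published inequalities.

*Talagrand's inequality* (Klein and Rio, 2005). Let $S$ be the supremum of $\sum_i g(Y_i)$ over a countable class of centered functions bounded by $b$, where the $Y_i$ are i.i.d. If each sum has variance at most $v$, then
$$\Pr[|S-\mathbb ES|\ge x]\le2\exp\Big(-\frac{x^2}{2v+4b\,\mathbb ES+3bx}\Big).$$

*Matrix Bernstein inequality* (Tropp, 2012). Let $X_i$ be independent centered symmetric $d\times d$ matrices with $\lambda_{\max}(X_i)\le b$ and $\|\sum_i\mathbb EX_i^2\|_{\rm op}\le v$. Then
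$$\Pr\Big[\lambda_{\max}\Big(\sum_iX_i\Big)\ge x\Big]\le d\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

**Lemma 1.** *Let $J\to\infty$ with $J^2/k\to0$. Let $\xi_1,\dots,\xi_k$ be i.i.d. centered vectors of dimension at most $J+1$, with $\|\xi_i\|\le C\sqrt J$ and covariance $\Sigma\preceq2I$. Put $Z=k^{-1/2}\sum_i\xi_i$. Take deterministic weights $\lambda_j\in[0,1]$ and a deterministic vector $z$ with $\|z\|^2\le3J$. For each $\delta>0$ there is $c>0$ such that, for large $J$, with probability at least $1-e^{-cJ}$,*
$$\Big|\sum_j\lambda_j(Z_j^2-\Sigma_{jj})\Big|\le\delta J\qquad\text{and}\qquad|\langle z,Z\rangle|\le\delta J.$$

*Proof.* The sum $\langle z,Z\rangle$ has variance at most $6J$ and summands bounded by $CJ/\sqrt k=o(1)$. The scalar Bernstein inequality gives the second bound.

Write $S=(\sum_j\lambda_jZ_j^2)^{1/2}$ as a supremum of linear forms over a countable dense set of unit vectors. Talagrand's inequality applies with $v=2$ and $b=C\sqrt{J/k}$. Since $\mathbb ES\le\sqrt{2J+2}$, we have $b\,\mathbb ES=o(1)$, so the tail is at most $2\exp(-x^2/(5+3bx))$. Integrating gives $\operatorname{Var}S=O(1)$. For $x=\delta'\sqrt J$, the tail is eventually at most $2e^{-\delta'^2J/6}$. Outside that event,
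$$|S^2-\mathbb ES^2|\le x(2\,\mathbb ES+x)+\operatorname{Var}S,$$
which is at most $\delta J$ when $\delta'$ is small. $\square$

Both proofs below use the following identity. For $w\in(0,1)$ and $V\sim N(0,1/w-1)$,
$$\mathbb E\,e^{-(x-V)^2/2}=\sqrt w\,e^{-wx^2/2}.\tag{4}$$

### A.2 Proof of Claim 1

*The dominating function.* Let $J=\lceil J_k\rceil$, $w_0=1/k$, and $w_j=(j/J)^{2\beta}$ for $1\le j<J$. Let $\Pi$ be the product of the laws $N(0,1/w_j-1)$ for $0\le j<J$. Put
$$\psi_v=\frac1{2\sqrt k}\sum_{j<J}v_je_j,\qquad q(\mathbf y)=\int e^{-k(\|\psi_v\|^2-1)}\prod_{i=1}^k\psi_v(y_i)^2\,\Pi(dv).$$
Since $xe^{1-x}\le1$, we have $\int q\le1$.

Fix $f\in\mathcal F$. Write $\phi=\sqrt f=\sum_j\theta_je_j$, $\vartheta_j=2\sqrt k\,\theta_j$ and $t=\sum_{j\ge J}\theta_je_j$. The roughness bound and (3) give $\sum_j(j/J)^{2\beta}\vartheta_j^2\le\rho J$. Since $w_0\vartheta_0^2\le4$,
$$\sum_{j<J}w_j\vartheta_j^2+4k\|t\|^2\le\rho J+4.\tag{5}$$
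The function $\tilde e=2\sqrt{k/J}\,t$ is orthogonal to $e_0,\dots,e_{J-1}$. It has $\|\tilde e\|^2\le\rho$ and, by (2), $\|\tilde e\|_\infty\le C\sqrt J$.

*A good event.* Define
$$x(y)=\frac{(e_0(y),\dots,e_{J-1}(y),\tilde e(y))}{\phi(y)},\quad Z=\frac1{\sqrt k}\sum_i\big(x(Y_i)-\mathbb Ex\big),\quad G=\frac1k\sum_ix(Y_i)x(Y_i)^\top.$$
Then $\|x\|\le C\sqrt J$ and $\mathbb EG=\operatorname{diag}(1,\dots,1,\|\tilde e\|^2)$. For $j<J$ we have $\operatorname{Var}Z_j=1-\theta_j^2$, so
$$\sum_{j<J}(1-w_j)\operatorname{Var}Z_j=\rho J+O(1).$$
Fix $\delta\in(0,1/2]$. Apply Lemma 1, and the matrix Bernstein inequality with $b,v\le CJ/k$. With probability at least $1-e^{-cJ}$, uniformly in $f$, we have $G\preceq\mathbb EG+\delta I$ and
$$\Big|\sum_{j<J}(1-w_j)Z_j^2-\rho J\Big|\le\delta J,\qquad\Big|\sum_{j<J}w_j\vartheta_jZ_j+\sqrt J\,Z_J\Big|\le\delta J.\tag{6}$$
We work on this event.

*Expanding the likelihood.* Let $u=(v_j-\vartheta_j)_{j<J}$, $\bar u=(u,-\sqrt J)$ and $h=\psi_v-\phi$. Then $h/\phi=\langle\bar u,x\rangle/(2\sqrt k)$ and $4k\|h\|^2=\|u\|^2+4k\|t\|^2$. Dividing the integrand of $q$ by $f^{\otimes k}$ and taking the logarithm gives
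$$\ell(v)=2\sum_i\ln\Big(1+\frac h\phi(Y_i)\Big)-2k\langle\phi,h\rangle-k\|h\|^2.$$
Suppose that $\|u\|^2\le14J$. Then $|h/\phi|\le CJ/\sqrt k=o(1)$, and in that range $2\ln(1+z)\ge2z-(1+o(1))z^2$. The linear terms of $\ell$ add up to $\langle\bar u,Z\rangle$. Also
$$\sum_i\Big(\frac h\phi(Y_i)\Big)^2=\tfrac14\bar u^\top G\bar u\le k\|h\|^2+\tfrac{15}4\delta J .$$
Hence, for large $k$,
$$\ell(v)\ge\ell_0(v)-2k\|t\|^2-\sqrt J\,Z_J-4\delta J,\qquad \ell_0(v):=\sum_{j<J}u_jZ_j-\tfrac12\|u\|^2.$$

*Integrating.* By (4),
$$-\ln\int e^{\ell_0}d\Pi=\frac12\sum_{j<J}\Big[\ln\frac1{w_j}-(1-w_j)Z_j^2+w_j\vartheta_j^2+2w_j\vartheta_jZ_j\Big].$$
Under the probability measure proportional to $e^{\ell_0}d\Pi$, the coordinate $u_j$ is Gaussian with mean $(1-w_j)Z_j-w_j\vartheta_j$ and variance $1-w_j$. By (5) and (6), the mean of $\|u\|^2$ is at most $7J$. So the region $\|u\|^2\le14J$ contributes at least half of the integral. Using (5) and (6) again,
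$$\ln\frac{f^{\otimes k}}q\le\frac12\sum_{j<J}\ln\frac1{w_j}-\frac{\rho J}2+\frac{\rho J}2+\frac{11}2\delta J+O(1).$$
The first term equals $\frac12\ln k+\beta\ln(J^J/J!)$, which is at most $\frac12\ln k+\beta J$. The total is at most $(\beta+6\delta)J_k$ for large $k$. Rescaling $\delta$ proves the claim. $\square$

### A.3 Proof of Claim 2

*The states.* Choose $\delta\in(0,\rho\zeta]$. Let $\mathcal J=\{j:\delta J\le j<J\}$, $d=|\mathcal J|$ and $w_j=(j/J)^{2\beta}$. Sums without a range are over $\mathcal J$. Since $\int_0^1\ln(1/x)\,dx=1$, we can take $\delta$ so small that, for large $k$,
$$\Gamma:=\frac12\sum\ln\frac1{w_j}-5\delta J\ \ge\ (1-2\zeta)\beta J_k.$$
Let $\Pi$ be the product of the laws $N(0,1/w_j-1)$ for $j\in\mathcal J$. Let
$$\mathcal T=\Big\{v:\Big|\sum w_jv_j^2-\sum(1-w_j)\Big|\le\delta J\Big\}.$$
Chebyshev's inequality gives $\Pi(\mathcal T)\ge1/2$ for large $k$. For $v\in\mathcal T$ and signs $\sigma_J,\dots,\sigma_{2J-1}$, define
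$$h=\frac1{2\sqrt k}\sum v_je_j+\frac\kappa{\sqrt{k'}}\sum_{j=J}^{2J-1}\sigma_je_j,\qquad f_{v,\sigma}=\Big(\sqrt{1-\|h\|^2}+h\Big)^2.$$
Because $\sum(1-w_j)\le\rho J$, the first part of $h$ has roughness at most
$$(1+\delta/\rho)(1-\zeta)^{2\beta+1}Q\le(1-\zeta)Q.$$
The second has roughness at most $4^{\beta+1}\kappa^2Q/\rho$. Choose $\kappa_0\le1/8$ so that this is at most $\zeta Q$.

All frequencies of $h$ are at least $\delta J$. So (2) gives $\|h\|=O(\sqrt{J/k})$ and $\|h\|_\infty=o(1)$, and $f_{v,\sigma}\in\mathcal F$ for large $k$. These estimates and those below are uniform in $v$, $\sigma$ and $\kappa\le\kappa_0$.

*Rounding.* If $u$ is a cosine polynomial of degree at most $4J$, the Poincaré inequality on each cell gives
$$\|A_Lu-u\|\le\frac{\|u'\|}{\pi L}\le\frac{4J}L\|u\|=o(\|u\|).\tag{7}$$
Expand the square defining $f_{v,\sigma}$ and apply (7) to $f_{v,\sigma}-1$. The state $s=A_Lf_{v,\sigma}$ satisfies
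$$\|s-1\|_\infty=o(1),\qquad\|s-1-2h\|=o(\sqrt{J/k}).\tag{8}$$
The norm $\|h\|$ does not depend on $\sigma$. So $H^2(f_{v,\sigma},f_{v,\sigma'})=4\kappa^2d_H(\sigma,\sigma')/k'$, where $d_H$ is Hamming distance. Between densities that are uniformly $1+o(1)$, $H$ is $\frac12+o(1)$ times the $L^2$ distance. Applying (7) to $f_{v,\sigma}-f_{v,\sigma'}$ therefore gives
$$H^2(s_{v,\sigma},s_{v,\sigma'})=(4+o(1))\,\kappa^2d_H(\sigma,\sigma')/k'.\tag{9}$$
Equations (8) and (9) give property 3 for every $v\in\mathcal T$.

*Property 2.* Given a prediction $g$, let $\hat\sigma$ minimize $H(s_{v,\hat\sigma},g)$. By the triangle inequality and (9),
$$\mathrm{KL}(s_{v,\sigma}\|g)\ge\tfrac14H^2(s_{v,\sigma},s_{v,\hat\sigma})=(1+o(1))\,\kappa^2d_H(\sigma,\hat\sigma)/k'.$$
Flipping one sign changes the law of $k'$ labels by at most $2\kappa\le1/4$ in total variation. So each coordinate of $\hat\sigma$ is wrong with probability at least $3/8$. The excess loss is at least $(3/8+o(1))\Delta\ge\Delta/3$.

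*Property 1.* From $k$ labels, compute $X_j=k^{-1/2}\sum_{i=1}^ke_j(Y_i)$ for $j\in\mathcal J$. Under $s_{v,\sigma}$, equation (8) shows that $\|\mathbb EX-v\|=o(\sqrt J)$. It also shows that $Z=X-\mathbb EX$ has covariance at most $2I$, with diagonal entries $1+o(1)$. By Lemma 1, with probability at least $1-e^{-cJ}$,
$$\|Z\|^2\le d+2\delta J,\qquad\sum w_jZ_j^2\ge\sum w_j-2\delta J,\qquad\Big|\sum w_jv_jZ_j\Big|\le\delta J.$$
Since $v\in\mathcal T$, these imply $\|X-v\|^2\le d+3\delta J$ and $\sum w_jX_j^2\ge d-6\delta J$ for large $k$. Thus
$$\imath(v,X):=\frac12\sum\Big[\ln\frac1{w_j}-(X_j-v_j)^2+w_jX_j^2\Big]\ge\Gamma.$$

Draw $2M_0$ codewords $v^{(m)}$ independently from $\Pi(\cdot\mid\mathcal T)$, and decode by maximizing $\imath(v^{(m)},X)$. By (4), $\int e^{\imath(v,x)}\Pi(dv)=1$ for every $x$. By Markov's inequality, a codeword independent of $X$ reaches $\Gamma$ with probability at most $2e^{-\Gamma}$.

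The error probability, averaged over the codewords, $m$ and $\sigma$, is therefore at most
$$e^{-cJ}+4M_0e^{-\Gamma}\le e^{-cJ}+8e^{-\zeta\beta J_k}.$$
Fix a codebook that meets this bound, and keep the $M_0$ codewords with the smallest errors. Each has error at most twice the bound. This is at most $e^{-c_0J}$ for some $c_0>0$ that does not depend on $\kappa$. $\square$

## Appendix B. Proofs for Section 6

Choose $\zeta,\gamma\in(0,1/3)$ with
$$(1-3\zeta)(1+\varepsilon)^{1/(2\beta+1)}>1+\gamma,$$
and put $M=\lceil n^{1+\gamma}\rceil$. For large $n$, Claim 2 supplies at least $M+2$ clusters. We fix $\kappa$ below. Take the constant $c$ of Claim 4 small enough that $k'\le e^{c_0J}$. Then
$$e^{-c_0J}\le1/k'=o(\Delta).\tag{10}$$

### B.1 Two Worlds

**Lemma 2.** *For an integer $r\ge2$ and a real $T\ge2$, there is a random pair $(W,\chi)\in[1,rT]\times\{\pm1\}$ such that $\chi=1$ whenever $W=1$, and*
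$$\mathbb E[W\,\mathbf 1\{W>1\}]\le2^r/T,\qquad\mathbb E[\chi W^d]=0\quad\text{for }d=2,\dots,r+1.$$

*Proof.* Let $P_1,\dots,P_r$ be the Lagrange basis polynomials for the nodes $1,\dots,r$. Put $x_0=b_0=1$. For $1\le l\le r$, put $x_l=lT$ and $b_l=-P_l(1/T)/x_l^2$. Interpolating the polynomial $(Tx)^{d-2}$ and evaluating at $x=1/T$ gives $\sum_{l=0}^rb_lx_l^d=0$ for $2\le d\le r+1$.

Comparing factors shows that $|P_l(1/T)|\le|P_l(0)|=\binom rl$. Hence $\sum_{l\ge1}|b_l|x_l\le2^r/T$. Let $(W,\chi)=(x_l,\operatorname{sign}b_l)$ with probability proportional to $|b_l|$. The normalizing sum is at least one. $\square$

Take $r=\lceil1/\gamma\rceil$ and $T=\ln n$. For each $m\le M$, independently draw $(W_m,\chi_m)$ from Lemma 2, and draw an independent uniform detail $\sigma_m$. World $\omega\in\{\pm1\}$ is the following random scenario.

*Ordinary items.* An ordinary item belongs to cluster $m\le M$ with probability proportional to $W_m$. If $\chi_m=\omega$, the cluster is *spread*: each of its items receives a fresh uniform detail. Otherwise it is *pinned*: all its items have detail $\sigma_m$. The item's features are its cluster and detail, and the classifier outputs its exact state.

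*Special items.* From each of clusters $M+1$ and $M+2$, fix one state whose decoding error is at most $e^{-c_0J}$. Call these states $s'$ and $s''$. With probability $\alpha$, an item is special and has one of the two, chosen by a fair coin. All special items have the same features, and the classifier outputs $\bar s=(s'+s'')/2$.

The classifier is the same in every scenario. It is calibrated, since it outputs the conditional mean of the state given the features.

It remains to choose $\alpha$. Because the decoder separates $s'$ from $s''$, Cauchy–Schwarz bounds the Hellinger affinity of their $k$-fold products:
$$\big(1-\tfrac12H^2(s',s'')\big)^k\le2e^{-c_0J/2}.$$
It follows that
$$D:=\tfrac12\mathrm{KL}(s'\|\bar s)+\tfrac12\mathrm{KL}(s''\|\bar s)\ge\tfrac14H^2(s',s'')\ge c_1J/k,$$
where $c_1>0$ does not depend on $\kappa$. Fix $\kappa=\min(\kappa_0,\sqrt{c_1})$ and put $\alpha=\Delta/(8D)$. Then $\alpha\le1/8$, and the classifier's excess loss is exactly $\Delta/8$.

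### B.2 The Worlds Have Different Answers

Let $S=\sum_mW_m\mathbf 1\{W_m>1\}/\sum_mW_m$ be the share of the heavier clusters. Its denominator is at least $M$, so $\mathbb ES\le2^r/\ln n=o(1)$.

In world $+1$, every cluster of weight one is spread. By property 2, the optimal $k'$-rater combiner has excess loss at least $(1-\alpha)(1-S)\Delta/3$. This exceeds $\Delta/4$ with probability $1-o(1)$, and then
$$\mathrm{CES}\ge p(k')+\Delta/8.\tag{11}$$

In world $-1$, every cluster of weight one is pinned. Consider the combiner that decodes the cluster from $k$ labels and outputs that cluster's mean state in the scenario. If the decoder returns an unused index, it outputs the uniform density.

After correct decoding, its loss is zero on pinned clusters and special items, and at most $C\Delta$ on spread clusters by property 3. After incorrect decoding, its loss is at most $\ln(B/a)$. The details are uniform and independent of the weights, so property 1 applies on average over scenarios. By (10), the average excess loss is at most
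$$C\Delta\,\mathbb ES+e^{-c_0J}\ln(B/a)=o(\Delta).$$
The optimal combiner does at least as well. By Markov's inequality, with probability $1-o(1)$,
$$\mathrm{CES}\le p(k)-\Delta/16.\tag{12}$$

### B.3 The Worlds Produce Nearly the Same Data

We show that the laws of the complete data in the two worlds, averaged over scenarios, have total variation distance $o(1)$. The data can be generated from $n$ ordinary items by a randomized map that is the same in both worlds. So it is enough to compare ordinary items.

Put $\lambda=2n/M$, and draw Poisson$(\lambda W_m)$ items from each cluster $m\le M$, independently. The total has mean at least $2n$, so it is at least $n$ with probability $1-o(1)$. Given the scenario and the total, these items in uniformly random order are i.i.d. ordinary items. It therefore suffices to compare the Poisson samples. After averaging over scenarios, the samples from different clusters are independent.

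Suppose that a cluster yields $d$ items. Their details have law $U_d$, independent and uniform, if the cluster is spread. They have law $V_d$, one uniform detail repeated, if it is pinned. On samples of size $d$, the laws in the two worlds differ by
$$\mathbb E\Big[\chi\,e^{-\lambda W}\frac{(\lambda W)^d}{d!}\Big](U_d-V_d).$$
This vanishes for $d\le1$, because then $U_d=V_d$. For $d\ge2$, expand the exponential. Lemma 2 removes every term of degree at most $r+1$ in $W$. For large $n$, the total variation distance for one cluster is thus at most
$$\sum_{d+i\ge r+2}\frac{(\lambda rT)^{d+i}}{d!\,i!}=\sum_{j\ge r+2}\frac{(2\lambda rT)^j}{j!}\le(2\lambda rT)^{r+2}.$$
Summing over clusters gives at most $M(4rn^{-\gamma}\ln n)^{r+2}$. This tends to zero, since $\gamma(r+2)\ge1+2\gamma$.

### B.4 Proofs of Claims 4 and 5

*Claim 4(a).* We have $\Delta\asymp J_k/k'$. By (11) and (12), each world satisfies its hypothesis with probability $1-o(1)$, provided $c$ is small. By Appendix B.3, the two worst-case error probabilities of any test sum to at least $1-o(1)$.

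*Claim 4(b).* Take $k'=k$. For an item with state $s$ and classifier output $g$, the analyst can compute
$$\int s\ln g=\mathrm{KL}(s\|1)-\mathrm{KL}(s\|g).$$
By property 3, this has absolute value $O(J/k)=O(\Delta)$. Its average over the $n$ items is therefore within $\Delta/32$ of CES with probability $1-o(1)$. Comparing that average with an estimate of $p(k)$ whose error is below $\Delta/32$ distinguishes (11) from (12). By Appendix B.3, in some scenario the error must be at least $\Delta/32\asymp k^{-\rho}$ with probability at least $1/2-o(1)$.

*Claim 4(c).* Take $k'=k$. Use $M$ equally likely clusters, each pinned at an independent uniform detail, and no special items. A fresh item's cluster is absent from the training data with probability at least $1-n/M$. Conditional on the training data and on such a cluster, the item's detail is uniform. By property 2, any learned combiner has average excess loss at least $(1-n/M)\Delta/3$. By property 1 and (10), the optimal combiner has average excess loss $o(\Delta)$. So for large $n$, some scenario gives expected regret at least $\Delta/4\asymp k^{-\rho}$. $\square$

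*Claim 5.* Use the construction with $\varepsilon/2$ in place of $\varepsilon$, and with $k=\lfloor(1+\varepsilon)k^*(n)\rfloor$. Then $J_k\asymp\ln n$, so $L/J_k\to\infty$, and $k'=\lceil n^c\rceil$ is allowed for a small $c>0$. Since $p$ is nondecreasing, (12) implies $\mathrm{REQ}\le k$ and (11) implies $\mathrm{REQ}>k'$. The statement about tests follows as in Claim 4(a).

An interval with 95% coverage contains a point above $k'$ with probability at least $0.95-o(1)$ in world $+1$. It contains a point at most $k$ with probability at least $0.95-o(1)$ in world $-1$, and hence also in world $+1$ by Appendix B.3. Both events occur with probability at least $0.9-o(1)$ in world $+1$, and therefore in one of its scenarios. $\square$
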